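# A Short Proof of the Uniform Stability Bounds for Gradient-Based Bilevel Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform stability is a standard route to generalization guarantees for hyperparameter optimization (HO) by unrolling differentiation (UD). Wang et al. (2024) bounded this stability from both sides on a quadratic example, using a theory of lower-bounded expansion properties. This paper reproves their theorem by a short direct computation. The matrices that govern the two coupled runs are polynomials with nonnegative coefficients in one positive semidefinite matrix. A single eigenvector therefore attains all their norms, and the stability reduces to a telescoping sum. The computation also gives the exact growth rate on the example and removes the extra hypotheses from the lower bound on loss stability. Finally, it shows that the Lipschitz constant in the upper bound must grow with the number of outer steps.

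## 1 Introduction

The quality of a trained model depends on its hyperparameters, and *hyperparameter optimization* (HO) selects them on a validation set. Gradient-based methods use two nested loops. The inner loop trains the model for $K$ steps, and the outer loop takes $T$ stochastic gradient steps on $m$ validation examples. The outer gradient is computed by *unrolling differentiation* (UD) [7] or estimated through the *implicit function theorem* (IFT) [8].

Bao et al. [2] bounded the generalization error of UD through its uniform stability. Wang et al. [1] then constructed a quadratic problem on which, for inner step size $\eta$ and outer step sizes $c/t$, the uniform argument stability satisfies

$$
\frac{T^{\ln(1+(1-1/m)c\gamma')}}{m}\;\lesssim\;\epsilon_{\rm arg}\;\lesssim\;L\,\frac{T^{(1-1/m)c\gamma}}{m},
\qquad \gamma=\gamma'\asymp(1+\eta\gamma^{\rm tr})^{2K}. \tag{1}
$$

Here $L$, $\gamma$ and $\gamma'$ are the Lipschitz, smoothness and expansion coefficients of the outer loss, and $\gamma^{\rm tr}$ is the smoothness coefficient of the inner loss. This is their main theorem [1, Theorem 5.5]. We display the factor $L$, which is explicit in [1, Eq. (12)] and absorbed into $\lesssim$ in their statement. Their proof uses three expansion properties, a divergence recursion, a spectral lemma, an upper bound imported from [2], and two estimates of a sum of products.

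This paper replaces that argument with one observation. Let $M$ be the matrix of one inner step. The negative Hessian of the outer loss is then the geometric sum $\eta\sum_{k<2K}M^k$. Its norm and top eigenvector can be read off, as can those of every matrix in the outer iteration. Both sides of (1) follow from a single formula for the difference of two runs.

Our contributions are the following. (1) We give a self-contained proof of (1), including its explicit constants and its version for arbitrary step sizes. (2) We find the exact order $T^{c\gamma}/m$ on the example, and a closed form for normalized data. (3) We obtain the corresponding result for loss stability [1, Theorem 5.6] in a few lines, without its initialization and orthogonality hypotheses. Table 1 in Appendix A compares the two proofs.

## 2 Related work

**Algorithmic stability.** Uniform stability is due to Bousquet and Elisseeff [5]. Hardt et al. [3] analyzed stochastic gradient descent (SGD) by coupling two runs through the same sampled indices, and we use their coupling. Bassily et al. [6] proved upper and lower bounds on argument stability for nonsmooth convex losses.

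**Stability of SGD on quadratic losses.** The closest precedent for our method is Zhang et al. [4, Lemma 1]. They give an exact recursion for the expected divergence of single-level SGD on a quadratic loss, stated for a perturbation along an eigenvector orthogonal to the remaining data. Our Lemma 4.1 is the pathwise form of their idea, with an arbitrary perturbation.

**Stability for bilevel programming.** Stability on validation was introduced in [2]. Later work covers on-average stability [9] and implicit differentiation [10]. The example and the theorem studied here belong to Wang et al. [1], whose proof is the only one we know. Their Appendices B.5 and B.7 already solve the affine inner and outer recursions, with the Hessian in unsimplified form. What we add is the geometric-sum form of the Hessian, the positivity argument it permits, and the short arguments for the Lipschitz upper bound and for loss stability. Our proofs invoke no result from these papers.

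## 3 Problem formulation

### 3.1 Elementary notations and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms. Two datasets are *twins*, written $S\simeq\tilde S$, if they agree outside one position. A tilde marks quantities computed from $\tilde S$. Empty products equal $1$ or $I$. Throughout, $K,T\ge1$, $m\ge2$, and

$$\kappa:=1-1/m .$$

In stability bounds, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the example and on $c,\eta,K$, but not on $T$, $m$ or $L$. In statements about growth in $K$, they depend only on $\eta$ and the example.

### 3.2 HO as bilevel programming

Let $S^{\rm tr}\in\mathcal Z^n$ be a training set and $S^{\rm val}=(z_1,\dots,z_m)\in\mathcal Z^m$ a validation set. Given a hyperparameter $\lambda$, the inner loop starts from a fixed $\theta_0$ and computes

$$\theta_k=\theta_{k-1}-\eta\nabla_\theta\ell^{\rm tr}(\lambda,\theta_{k-1};z^{\rm tr}_{j_k}),\qquad k=1,\dots,K .$$

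The *compound validation loss* is $\mathcal L(\lambda;z):=\ell^{\rm val}(\lambda,\theta_K(\lambda);z)$, and its gradient in $\lambda$ is the *hypergradient*. The UD-based algorithm starts from a fixed $\lambda_0$ and computes

$$\lambda_t=\lambda_{t-1}-\alpha_t\nabla\mathcal L(\lambda_{t-1};z_{i_t}),\qquad t=1,\dots,T,$$

with $\alpha_t\ge0$ and a fresh inner loop at each step. All indices are sampled uniformly and independently.

### 3.3 Stability of HO

We run the algorithm on twin validation sets with the same training set and the same indices at both levels. Put $\Delta_t:=\lambda_t-\tilde\lambda_t$.

**Definition 3.1** (Stability on validation [1, 2]). The uniform argument stability and the uniform (loss) stability are

$$\epsilon_{\rm arg}:=\sup\mathbb E\|\Delta_T\|,\qquad \epsilon_{\rm stab}:=\sup\mathbb E\,\big|\mathcal L(\lambda_T;z)-\mathcal L(\tilde\lambda_T;z)\big| .$$

The suprema range over $S^{\rm val}\simeq\tilde S^{\rm val}$, $S^{\rm tr}$ and $z\in\mathcal Z$. The expectations are over the indices.

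The upper bounds of [1] take the algorithm to run in a domain on which $\mathcal L$ is $L$-Lipschitz [1, Theorem 3.2 and Assumption B.1]. We need only the following part of that hypothesis, and we use it only in bounds that contain $L$.

**Assumption 3.2** (Lipschitz domain). A convex set $\Lambda$ contains $\lambda_0,\dots,\lambda_T$ for all datasets and indices. On this set, $\|\nabla\mathcal L(\lambda;z)\|\le L$ for all $z\in\mathcal Z$, all training sets and all inner indices.

## 4 Affine update rules

### 4.1 Positive polynomials in a matrix

Let $M$ be symmetric positive semidefinite, with largest eigenvalue $q$ and a corresponding unit eigenvector $v_1$. Call $p(M)$ a *positive polynomial in $M$* if $p$ has nonnegative coefficients. Such a $p$ is nonnegative and nondecreasing on $[0,q]$, so

$$p(M)\succeq0,\qquad \|p(M)\|=p(q),\qquad p(M)v_1=p(q)v_1. \tag{2}$$

Sums and products of positive polynomials are positive polynomials.

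### 4.2 Divergence of SGD with affine gradients

When the gradient is affine in $\lambda$ with a data-independent linear part, the data shared by the two runs cancel from their difference.

**Lemma 4.1** (Exact divergence, proof in Appendix B.1). *Suppose the hypergradient at step $t$ has the form $-H\lambda+Bu(z)+e_t$, where the matrices $H,B$ and the map $u$ are fixed and the vector $e_t$ is common to both runs. Let the validation sets differ at position $i$, and put $w:=u(\tilde z_i)-u(z_i)$. Then*

$$\Delta_T=\sum_{t=1}^T\mathbb 1[i_t=i]\,\alpha_tR_tw,\qquad\text{where } R_t:=\Big[\prod_{s=t+1}^T(I+\alpha_sH)\Big]B\quad(0\le t\le T). \tag{3}$$

The scalar counterpart of this sum is

$$\Phi(x):=\sum_{t=1}^T\alpha_t\prod_{s=t+1}^T(1+\alpha_sx),\qquad\text{which satisfies}\qquad x\,\Phi(x)=\prod_{t=1}^T(1+\alpha_tx)-1 . \tag{4}$$

The identity follows by writing $\alpha_tx=(1+\alpha_tx)-1$ and telescoping. Note that $\Phi$ is nondecreasing on $[0,\infty)$.

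## 5 Bounds on uniform stability in HO

### 5.1 The quadratic example

**Example 5.1** ([1, Example 5.3]). For $z=(x,y)\in\mathbb R^d\times\mathbb R$, put $u(z):=yx$ and

$$\ell^{\rm val}(\lambda,\theta;z)=\ell^{\rm tr}(\lambda,\theta;z)=\tfrac12\theta^\top A\theta+\lambda^\top\theta-u(z)^\top\theta .$$

The matrix $A$ is symmetric with eigenvalues $\gamma_1\le\dots\le\gamma_d$, where $\gamma_1<0$ and $\gamma^{\rm tr}:=|\gamma_1|\ge|\gamma_d|$. Let $v_1$ be a unit eigenvector for $\gamma_1$. The data space $\mathcal Z$ is compact and contains $z^\pm:=(\pm v_1,1)$. The inner step size satisfies $\eta>0$ and $\eta\gamma_d\le1$.

All results below concern the UD-based algorithm on this example. We call a twin pair *extremal* if $z_i=z^-$ and $\tilde z_i=z^+$; its other entries are arbitrary. Let

$$D:=\max_{z,z'\in\mathcal Z}\|u(z)-u(z')\| .$$

Then $D\ge2$, with equality for normalized data ($\|x\|\le1$, $|y|\le1$).

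The matrix $M:=I-\eta A$ is positive semidefinite. Its largest eigenvalue is $q:=1-\eta\gamma_1=1+\eta\gamma^{\rm tr}$, with eigenvector $v_1$. Define

$$B:=\eta\sum_{k=0}^{K-1}M^k,\qquad H:=\eta\sum_{k=0}^{2K-1}M^k .$$

By (2), $Bv_1=L'v_1$ and $Hv_1=\gamma v_1$, where

$$L':=\|B\|=\frac{q^K-1}{\gamma^{\rm tr}}\asymp q^K,\qquad \gamma:=\|H\|=\frac{q^{2K}-1}{\gamma^{\rm tr}}\asymp q^{2K}. \tag{5}$$

**Proposition 5.2** (Hypergradient of the example, proof in Appendix B.2). *There is a vector $b$, depending on $\theta_0$ and the sampled training points but not on $\lambda$ or the validation data, such that*

$$\theta_K(\lambda)=b-B\lambda,\qquad \nabla\mathcal L(\lambda;z)=-H\lambda+Bu(z)+M^Kb .$$

Thus $\nabla^2\mathcal L=-H$. The smoothness coefficient of $\mathcal L$ is exactly $\gamma$. Its expansion coefficient $\gamma'$, given by $\nabla^2\mathcal L\,v_1=-\gamma'v_1$, also equals $\gamma$.

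### 5.2 Stability of UD-based algorithms

We first allow arbitrary outer step sizes.

**Theorem 5.3** (Arbitrary step sizes, proof in Appendix B.3). *Every extremal pair has $\mathbb E\|\Delta_T\|=2L'\Phi(\gamma)/m$, and*

$$\frac{2L'}m\Phi(\gamma)\le\epsilon_{\rm arg}\le\frac{DL'}m\Phi(\gamma). \tag{6}$$

*Under Assumption 3.2 we also have*

$$\epsilon_{\rm arg}\le\frac{2L}m\Phi(0)\qquad\text{and}\qquad L\ge L'\prod_{t=1}^T(1+\alpha_t\gamma). \tag{7}$$

Since $\Phi(0)\le\Phi(\kappa\gamma)\le\Phi(\gamma)$, this contains the two-sided bound in recursion form of [1, Eq. (7)]:

$$\frac{2L'}m\Phi(\kappa\gamma)\le\epsilon_{\rm arg}\le\frac{2L}m\Phi(\kappa\gamma).$$

For normalized data, (4)–(6) give the exact value

$$\epsilon_{\rm arg}=\frac{2}{m\,(q^K+1)}\Big[\prod_{t=1}^T(1+\alpha_t\gamma)-1\Big].$$

The main theorem now requires only an estimate of this product.

**Theorem 5.4** (Main theorem, proof in Appendix B.4). *Let $\alpha_t=c/t$ with $c>0$. Then $\gamma=\gamma'\asymp(1+\eta\gamma^{\rm tr})^{2K}$ and*

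$$\epsilon_{\rm arg}\asymp\frac{T^{c\gamma}}m\ge\frac{T^{\ln(1+\kappa c\gamma')}}m. \tag{8}$$

*Under Assumption 3.2,*

$$\epsilon_{\rm arg}\le\frac{2L}{(m-1)\gamma}\Big[(1+\kappa c\gamma)T^{\kappa c\gamma}-1\Big]\lesssim L\,\frac{T^{\kappa c\gamma}}m. \tag{9}$$

*In particular, (1) holds under the hypotheses of [1].*

To pass to loss stability, we compare the two test points $z^+$ and $z^-$, which cancels the quadratic part of the loss.

**Theorem 5.5** (Uniform stability, proof in Appendix B.5). *For all initial points and outer step sizes, $\epsilon_{\rm stab}\ge2L'^2\Phi(\gamma)/m$. Every extremal pair witnesses this bound, with any training set. Under Assumption 3.2, $\epsilon_{\rm stab}\le L\epsilon_{\rm arg}$. Hence, for $\alpha_t=c/t$,*

$$\frac{T^{\ln(1+\kappa c\gamma')}}m\le\frac{T^{c\gamma}}m\lesssim\epsilon_{\rm stab}\lesssim L^2\,\frac{T^{\kappa c\gamma}}m,$$

*where only the last inequality uses Assumption 3.2.*

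*Remark* (The role of $L$). By (8), the ratio of $\epsilon_{\rm arg}$ to $T^{\kappa c\gamma}/m$ has order $T^{c\gamma/m}$. For $T\le e^m$, the upper bound in (1) therefore holds without the factor $L$ and without Assumption 3.2. For fixed $m$ and $T\to\infty$, the bound without $L$ is false. This is consistent with (9), because (7) forces $L\gtrsim T^{c\gamma}$. The constant hidden in the upper bound of [1, Theorem 5.5] must thus be read as depending on the horizon through $L$.

## 6 Conclusion and discussion

The stability bounds of Wang et al. follow from writing the outer Hessian as a geometric sum and solving one linear recursion. The same computation gives the exact rate on their example and a loss-stability lower bound without side conditions. Appendix C covers their explicit lower-bound constant, the IFT-based algorithm and convex inner losses.

**Limitations.** The argument needs affine hypergradients. It bypasses the general expansion framework of [1] and does not replace it for other losses. Also, the two bounds in recursion form differ by the factor $L/L'\ge\prod_t(1+\alpha_t\gamma)$. The example therefore does not determine the worst-case rate as $T\to\infty$ over losses with a fixed Lipschitz constant, and we make no claim about that rate.

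## A Overview of main results

Table 1: The two proofs, step by step. Numbers in the middle column refer to [1].

| Step | Wang et al. [1] | This paper |
|---|---|---|
| $\gamma=\gamma'\asymp q^{2K}$ | Spectral Lemma B.4, then separate computations of $\gamma$ and $\gamma'$ | The identity $H=\eta\sum_{k<2K}M^k$ |
| Lower bound | Definitions 4.1–4.3, Lemmas 4.4 and B.2, Theorem 5.1 | Expectation of (3) |
| Upper bound | Imported from [2] | Formula (3) on one sample path |
| Steps $c/t$ | Two estimates of a sum of products | One product, by (4) |
| Loss stability | Expansion of both outputs, with zero initialization and orthogonal data | Difference of two test points |

## B Proofs of main theoretical results

### B.1 Proof of Lemma 4.1

Subtracting the two updates gives

$$\Delta_t=(I+\alpha_tH)\Delta_{t-1}+\mathbb 1[i_t=i]\,\alpha_tBw .$$

Iterating from $\Delta_0=0$ gives (3). ∎

### B.2 Proof of Proposition 5.2

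The inner step is $\theta_k=M\theta_{k-1}-\eta\lambda+\eta u(z^{\rm tr}_{j_k})$. Hence $\theta_K(\lambda)=b-B\lambda$ with $b:=\theta_K(0)$. Since $\eta A=I-M$, we have $BA=I-M^K$. The chain rule and the symmetry of $B$ give

$$\nabla\mathcal L(\lambda;z)=\theta_K-B\big(A\theta_K+\lambda-u(z)\big)=M^K\theta_K-B\lambda+Bu(z). \tag{10}$$

Substitute $\theta_K=b-B\lambda$ and use $B+M^KB=H$. ∎

### B.3 Proof of Theorem 5.3

At each step the two runs share the vector $b$, so Lemma 4.1 applies. Since $\mathbb P(i_t=i)=1/m$, the triangle inequality gives

$$\mathbb E\|\Delta_T\|\le\frac1m\sum_{t=1}^T\alpha_t\|R_tw\|. \tag{11}$$

Each $R_t$ is a positive polynomial in $M$. By (2),

$$\|R_t\|=L'\prod_{s=t+1}^T(1+\alpha_s\gamma),\qquad R_tv_1=\|R_t\|\,v_1 .$$

So the right side of (11) is at most $DL'\Phi(\gamma)/m$. For an extremal pair, $w=2v_1$ and every term of (3) is a nonnegative multiple of $v_1$. Then (11) is an equality, with value $2L'\Phi(\gamma)/m$. This proves (6).

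Now suppose Assumption 3.2 holds, and take any twin pair. Consider the sample path $i_1=\dots=i_T=i$. We have $\alpha_tHR_t=R_{t-1}-R_t$ and $R_T=B$. With common inner indices, (3) therefore gives

$$\nabla\mathcal L(\tilde\lambda_T;\tilde z_i)-\nabla\mathcal L(\lambda_T;z_i)=H\Delta_T+Bw=R_0w ,$$

so $\|R_0w\|\le2L$. Taking $w=2v_1$ proves the second inequality of (7).

Finally, $R_{t-1}w=(I+\alpha_tH)R_tw$, and multiplication by $I+\alpha_tH\succeq I$ shortens no vector. Hence $\|R_tw\|\le\|R_0w\|\le2L$ for every $t$. These vectors are deterministic, so (11) gives the first inequality of (7). ∎

### B.4 Proof of Theorem 5.4

The claim about $\gamma$ and $\gamma'$ is (5) together with Proposition 5.2. Put $a:=c\gamma$ and $Q:=\prod_{s=2}^T(1+a/s)$. The first term of $\Phi$ and the identity in (4) give

$$cQ\le\Phi(\gamma)\le(1+a)Q/\gamma .$$

Sum the inequalities $\frac a{s+a}\le\ln(1+\frac as)\le\frac as$ over $2\le s\le T$ and compare with integrals:

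$$a\ln\frac{T+1+a}{2+a}\le\ln Q\le a\ln T .$$

Thus $\Phi(\gamma)\asymp T^a$. Now (8) follows from (6) and $\ln(1+\kappa a)\le a$.

For (9), the inequality $\kappa a\ln T\le T^{\kappa a}-1$ gives

$$\Phi(0)\le c\,(1+\ln T)\le\frac{(1+\kappa a)T^{\kappa a}-1}{\kappa\gamma}.$$

Insert this into (7) and use $m\kappa=m-1\ge m/2$. ∎

### B.5 Proof of Theorem 5.5

Take an extremal pair and put $F(z):=\mathcal L(\lambda_T;z)-\mathcal L(\tilde\lambda_T;z)$. The only term of $F$ that depends on $z$ is

$$-u(z)^\top\big(\theta_K(\lambda_T)-\theta_K(\tilde\lambda_T)\big)=u(z)^\top B\Delta_T .$$

By Appendix B.3, $\Delta_T=\|\Delta_T\|v_1$. Hence $F(z^+)-F(z^-)=2L'\|\Delta_T\|$, and

$$\epsilon_{\rm stab}\ge\tfrac12\,\mathbb E\big[|F(z^+)|+|F(z^-)|\big]\ge L'\,\mathbb E\|\Delta_T\|=\frac{2L'^2}m\Phi(\gamma).$$

Under Assumption 3.2, $\mathcal L(\cdot;z)$ is $L$-Lipschitz on the convex set $\Lambda$, so $\epsilon_{\rm stab}\le L\epsilon_{\rm arg}$. The rates follow from Appendix B.4. ∎

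## C Deferred results

The proofs above do not depend on this appendix.

**The explicit lower bound of [1, Eq. (12)].** Let $\alpha_t=c/t$, and put $\rho:=\kappa c\gamma$, $r:=\ln(1+\rho)$ and $X:=((T+1)/2)^r\ge1$. Bernoulli's inequality $1+\rho/s\ge(1+\rho)^{1/s}$, which is the scaling step used in [1], gives $\prod_{s=2}^T(1+\rho/s)\ge X$. By (4) and $r\ge\rho/(1+\rho)$,

$$\Phi(\gamma)\ge\Phi(\kappa\gamma)\ge\frac c\rho\big[(1+\rho)X-1\big]\ge\frac{c(1+\rho)}{\rho}(X-1)\ge\frac cr(X-1).$$

So $\epsilon_{\rm arg}\ge2cL'(X-1)/(mr)$, which is the lower bound in [1, Eq. (12)]. The upper bound there is (9).

**Comparison of $L$ and $L'$.** Suppose, as in [1], that $\lambda$ and $\theta_K$ are confined to compact sets. The middle expression in (10) then bounds the hypergradient by $C(1+L')\le C(1+1/\eta)L'$, where $C$ depends on those sets, $A$ and $\mathcal Z$. Together with $L\ge L'$ from (7), this shows that the smallest admissible $L$ is comparable to $L'$, with domain-dependent constants, as in [1, Proposition 5.4].

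**The IFT-based algorithm.** This algorithm replaces the inner Jacobian by

$$-\eta\,\nabla^2_{\theta\lambda}\ell^{\rm tr}\sum_{k=0}^{K-1}\big(I-\eta\nabla^2_{\theta\theta}\ell^{\rm tr}\big)^k .$$

In Example 5.1 the two second derivatives are $I$ and $A$, so this is the exact Jacobian $-B$, as noted in [1, Lemma C.3]. The iterates coincide with those of UD, and Theorems 5.3–5.5 hold unchanged.

**Convex inner losses.** The conditions $\gamma_1<0$ and $|\gamma_1|\ge|\gamma_d|$ were used only to express the geometric sums (5) in terms of $\gamma^{\rm tr}$. For any symmetric $A$ with $\eta\gamma_d\le1$, the same proofs apply with $q=1-\eta\gamma_1$, $L'=\eta\sum_{k<K}q^k$ and $\gamma=\gamma'=\eta\sum_{k<2K}q^k$. This gives $\gamma=2\eta K$ when $\gamma_1=0$, and $\eta\le\gamma\le1/\gamma_1$ when $\gamma_1>0$, which recovers [1, Theorems D.1 and D.2].
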